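\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\gauss}{\gamma_{m,n}}

\title[Almost norming vertices: a short proof]{Almost norming vertices for Bombieri Gaussian polynomials of fixed degree: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let \(P_n\) be a real \(m\)-homogeneous polynomial in \(n\) variables, drawn
from the standard Gaussian measure of the Bombieri norm. Write \(M(P_n)\) for
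the maximum of \(|P_n|\) on \([-1,1]^n\), and \(V(P_n)\) for its maximum on
\(\{-1,1\}^n\). Pinasco and Zalduendo proved that, for fixed \(m\),
\[
1-\frac{V(P_n)}{M(P_n)}=O_{\Prob}(n^{-1/2}).
\]
We give a short proof that needs neither Sudakov's minoration nor Gaussian
concentration. Its probabilistic part consists of Chebyshev's inequality at one
explicit vertex and one union bound. For all \(n\geq m\geq1\), it bounds the
left-hand side by \(20m^2/\sqrt n\) outside an event of probability at most
\(100m/n+2(2/e)^{mn}\).
\end{abstract}

\maketitle

\section{Introduction}

At which points of the unit ball does a typical homogeneous polynomial attain
its norm? Carando and Zalduendo \cite{CZ} studied this question, in particular
for \(\ell_\infty^n\), where the natural candidates are the vertices of the
cube. The answer can depend on the degree. On \(\ell_1^n\), P\'erez-Garc\'ia and
Villanueva \cite{PV} disproved the assertion that most quadratic forms attain
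their norm at a vertex, while Pinasco and Zalduendo \cite{PZ12} found that
higher degrees behave differently.

For the cube, Pinasco and Zalduendo \cite{PZ} recently settled an approximate
version of the question. Given a real polynomial \(F\) in any number \(N\) of
variables, put
\[
M(F)=\max_{x\in[-1,1]^N}|F(x)|,
\qquad
V(F)=\max_{\eps\in\{-1,1\}^N}|F(\eps)|.
\]
Their main theorem states that if \(m\) is fixed and \(P_n\) is an
\(m\)-homogeneous polynomial on \(\R^n\) with the Bombieri Gaussian law
\(\gauss\), then
\begin{equation}\label{eq:PZ}
1-\frac{V(P_n)}{M(P_n)}=O_{\Prob}(n^{-1/2}).
\end{equation}
The purpose of this note is to prove \eqref{eq:PZ} by a shorter and more
elementary argument. The constants come out explicitly, and they show that
\(V(P_n)/M(P_n)\to1\) in probability also for degrees \(m=o(n^{1/4})\).

We keep the starting point of \cite{PZ}: once the monomials with a repeated
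variable are deleted, the norm is attained at a vertex. This observation is also
known in spin glass theory, where \(P_n\) is, up to scaling, the pure \(m\)-spin
Hamiltonian. El Alaoui, Montanari and Sellke \cite[Section 5.3.2]{EMS} use it to
round points of the cube to vertices, with an error which in our normalization
is \(O_{\Prob}(n^{m/2}\sqrt{\log n})\). See also Sellke \cite{Sellke}, who shows
that, for fixed \(m\geq2\) and with high probability, all near-maximizers lie
near vertices.

After this observation two estimates remain, and it is here that the proofs
differ. The harder one in \cite{PZ} is a lower bound of order \(n^{(m+1)/2}\)
for the norm. It is obtained from an entropy bound, a random binary code of
exponential size, a separation estimate in the canonical metric, Sudakov's
minoration and Gaussian concentration. We replace these five steps by writing
down a vertex. Set a block of variables equal to \(1\), and give each remaining
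variable the sign of its linear coefficient. At this vertex \(P_n\) has mean of
order \(n^{(m+1)/2}\) and variance at most \(n^m\), so Chebyshev's inequality
suffices. Such a choice of signs is a classical device. It is the ``unbalancing
lights'' argument for bilinear forms \cite[Section 2.5]{AS}, and Aizenman,
Lebowitz and Ruelle \cite{ALR} used a sequential variant for random quadratic
forms.

The other estimate is an upper bound of order \(n^{m/2}\) for the deleted
monomials. In \cite{PZ} they are sorted by number of variables and by pattern of
exponents, and each class is dominated by its own multilinear form. We index the
coefficients by ordered tuples, as is customary for spin glasses, and then one
form dominates all the deleted monomials at once. As in \cite{PZ}, the form is
estimated by the union bound familiar from the Kahane--Salem--Zygmund
inequality \cite[Chapter 6]{Kahane}.

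Like \cite{PZ}, we leave open whether the exact equality \(M(P_n)=V(P_n)\) holds
with probability tending to one.

Section 2 fixes the notation, and Section 3 contains the deterministic step. The
lower and upper bounds occupy Sections 4 and 5, and Section 6 combines them.

\section{Preliminaries}

For nonnegative random variables \(A_n\) and positive numbers \(a_n\), we write
\(A_n=O_{\Prob}(a_n)\) when \(\limsup_n\Prob(A_n>Ca_n)\to0\) as \(C\to\infty\).

Let \(\cP_m(\R^n)\) be the space of polynomials
\(P(x)=\sum_{|\alpha|=m}a_\alpha x^\alpha\), with the Bombieri norm
\(\|P\|^2=\sum_\alpha a_\alpha^2\,\alpha!/m!\). Under its standard Gaussian
measure \(\gauss\), the coefficients \(a_\alpha\) are independent, with laws
\(N(0,m!/\alpha!)\).

For a tuple \(I=(i_1,\dots,i_m)\in\{1,\dots,n\}^m\), write
\(x_I=x_{i_1}\cdots x_{i_m}\). Take \(n^m\) independent standard Gaussian
variables \(g_I\), and set
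\[
P_n(x)=\sum_I g_Ix_I.
\]
Exactly \(m!/\alpha!\) tuples give the monomial \(x^\alpha\), so \(P_n\) has law
\(\gauss\). In Sections 3--5 we assume \(n\geq m\geq2\).

\section{A deterministic comparison}

Let \(D\) be the set of tuples with a repeated entry. We consider the
\(m\)-linear form
\[
B_n(y^{(1)},\dots,y^{(m)})
=\sum_{I\in D}g_I\,y^{(1)}_{i_1}\cdots y^{(m)}_{i_m}
\]
as a polynomial in \(mn\) real variables.

\begin{proposition}\label{prop:det}
For every choice of the coefficients, \(M(P_n)-V(P_n)\leq2V(B_n)\).
\end{proposition}

\begin{proof}
If \(F\) is affine in each variable, then \(|F|\) is convex in each variable.
The coordinates can then be moved to \(\pm1\) one at a time without decreasing
\(|F|\), so \(M(F)=V(F)\). This applies both to \(B_n\) and to
\(Q_n(x)=\sum_{I\notin D}g_Ix_I\). On the cube we therefore have
\(|P_n(x)-Q_n(x)|=|B_n(x,\dots,x)|\leq V(B_n)\), and
\[
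M(P_n)\leq M(Q_n)+V(B_n)=V(Q_n)+V(B_n)\leq V(P_n)+2V(B_n).\qedhere
\]
\end{proof}

\section{The size of the polynomial at one vertex}

At any fixed vertex, \(P_n\) has mean zero and variance \(n^m\). Letting the
vertex depend on some of the coefficients raises the mean without raising the
variance.

\begin{proposition}\label{prop:lower}
For \(n\geq m\geq2\),
\[
\Prob\left(V(P_n)<\frac{n^{(m+1)/2}}{10\sqrt m}\right)\leq\frac{100m}{n}.
\]
\end{proposition}

\begin{proof}
Let \(k=\lfloor n/m\rfloor\). For \(j\leq k\), let \(Z_j\) be the sum of the
\(g_I\) over the tuples with one entry equal to \(j\) and all other entries
greater than \(k\). These \(k\) sets of tuples are disjoint, and each has
\(s=m(n-k)^{m-1}\) elements. Hence \(Z_1,\dots,Z_k\) are independent, with law
\(N(0,s)\). At the vertex \(\eps=(\sgn Z_1,\dots,\sgn Z_k,1,\dots,1)\), where
\(\sgn0=1\), we have
\[
P_n(\eps)=|Z_1|+\dots+|Z_k|+W,
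\]
where \(W\) is the sum of \(g_I\eps_I\) over the other \(n^m-ks\) tuples. The
coefficients \(g_I\) in \(W\) are independent of \(Z=(Z_1,\dots,Z_k)\), and the
signs \(\eps_I\) are functions of \(Z\). So the conditional law of \(W\) given
\(Z\) is always \(N(0,n^m-ks)\), and \(W\) is independent of \(Z\). Thus
\[
\mu:=\E P_n(\eps)=k\sqrt{2s/\pi},
\qquad
\Var P_n(\eps)\leq ks+(n^m-ks)=n^m.
\]
Since \(k\geq n/(2m)\) and \(s\geq mn^{m-1}(1-1/m)^{m-1}\geq mn^{m-1}/e\),
\[
\mu\geq\frac{n^{(m+1)/2}}{\sqrt{2\pi em}}\geq\frac{n^{(m+1)/2}}{5\sqrt m}.
\]
As \(V(P_n)\geq P_n(\eps)\), Chebyshev's inequality yields
\(\Prob(V(P_n)<\mu/2)\leq4n^m/\mu^2\leq100m/n\).
\end{proof}

The lower bound in \cite{PZ} fails only with exponentially small probability.
This is not needed for \eqref{eq:PZ}, but the same vertex provides it. Indeed,
applying \(e^{-a}\leq1-a+a^2/2\) to each \(a=\lambda|Z_j|\) gives
\(\E e^{-\lambda P_n(\eps)}\leq\exp(-\lambda\mu+\lambda^2n^m/2)\) for
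\(\lambda>0\). Markov's inequality with \(\lambda=\mu/(2n^m)\) then replaces
\(100m/n\) by \(e^{-n/(200m)}\).

\section{The repeated-index form}

The only property of \(D\) that matters for the upper bound is its cardinality.

\begin{proposition}\label{prop:upper}
For \(n\geq m\geq2\),
\[
\Prob\left(V(B_n)>m^{3/2}n^{m/2}\right)\leq2(2/e)^{mn}.
\]
\end{proposition}

\begin{proof}
A tuple in \(D\) has equal entries in some pair of positions, so
\(|D|\leq\binom m2n^{m-1}\leq m^2n^{m-1}/2\). At each of the \(2^{mn}\) points
of \(\{-1,1\}^{mn}\), the value of \(B_n\) has law \(N(0,|D|)\), so its modulus
exceeds \(t>0\) with probability at most \(2\exp(-t^2/(2|D|))\). For
\(t=m^{3/2}n^{m/2}\) this is at most \(2e^{-mn}\). Summing over the \(2^{mn}\)
points finishes the proof.
\end{proof}

\section{Proof of the main result}

We can now prove \cite[Theorem 1]{PZ}, with explicit constants.

\begin{theorem}\label{thm:main}
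Let \(n\geq m\geq1\), and let \(P_n\) have law \(\gauss\). Then
\[
\Prob\left(1-\frac{V(P_n)}{M(P_n)}>\frac{20m^2}{\sqrt n}\right)
\leq\frac{100m}{n}+2\left(\frac2e\right)^{mn}.
\]
In particular, \(1-V(P_n)/M(P_n)=O_{\Prob}(n^{-1/2})\) for every fixed
\(m\geq1\).
\end{theorem}

\begin{proof}
For \(m=1\), both \(M(P_n)\) and \(V(P_n)\) equal \(\sum_i|g_i|\). For
\(m\geq2\), outside the two events in Propositions \ref{prop:lower} and
\ref{prop:upper}, Proposition \ref{prop:det} gives
\[
1-\frac{V(P_n)}{M(P_n)}
\leq\frac{2V(B_n)}{V(P_n)}
\leq 2m^{3/2}n^{m/2}\cdot\frac{10\sqrt m}{n^{(m+1)/2}}
=\frac{20m^2}{\sqrt n}.\qedhere
\]
\end{proof}

The first assertion below is the almost norming statement of
\cite[Corollary 1]{PZ}. The second allows the degree to grow.

\begin{corollary}
If \(m\geq1\) and \(0<\beta<1/2\) are fixed, then
\(n^\beta(1-V(P_n)/M(P_n))\to0\) in probability, and hence
\[
\gauss\left\{P\in\cP_m(\R^n):V(P)\geq(1-n^{-\beta})M(P)\right\}\longrightarrow1.
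\]
If instead \(m=m(n)=o(n^{1/4})\), then \(V(P_n)/M(P_n)\to1\) in probability.
\end{corollary}

\begin{proof}
In both cases the probability bound in Theorem \ref{thm:main} tends to zero. The
threshold \(20m^2/\sqrt n\) is \(o(n^{-\beta})\) in the first case and \(o(1)\)
in the second.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ALR}
M. Aizenman, J. L. Lebowitz and D. Ruelle,
\emph{Some rigorous results on the Sherrington--Kirkpatrick spin glass model},
Comm. Math. Phys. \textbf{112} (1987), no. 1, 3--20.

\bibitem{AS}
N. Alon and J. H. Spencer,
\emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{CZ}
D. Carando and I. Zalduendo,
\emph{Where do homogeneous polynomials attain their norm?},
Publ. Math. Debrecen \textbf{62} (2003), no. 1--2, 19--28.

\bibitem{EMS}
A. El Alaoui, A. Montanari and M. Sellke,
\emph{Optimization of mean-field spin glasses},
Ann. Probab. \textbf{49} (2021), no. 6, 2922--2960.
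Section numbers refer to arXiv:2001.00904.

\bibitem{Kahane}
J.-P. Kahane,
\emph{Some Random Series of Functions}, 2nd ed.,
Cambridge University Press, 1985.

\bibitem{PV}
D. P\'erez-Garc\'ia and I. Villanueva,
\emph{Where do homogeneous polynomials on \(\ell_1^n\) attain their norm?},
J. Approx. Theory \textbf{127} (2004), no. 1, 124--133.

\bibitem{PZ12}
D. Pinasco and I. Zalduendo,
\emph{A probabilistic approach to polynomial inequalities},
Israel J. Math. \textbf{190} (2012), 67--82.

\bibitem{PZ}
D. Pinasco and I. Zalduendo,
\emph{Almost norming vertices for homogeneous polynomials on the cube},
arXiv:2609.32526 (2026).

\bibitem{Sellke}
M. Sellke,
\emph{Approximate ground states of hypercube spin glasses are near corners},
arXiv:2009.09316 (2020).

\end{thebibliography}
\end{document}
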